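# Exact Euler Gauges for Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Many velocity fields transport the same density path, and their Euler samplers differ. We show that this freedom can remove the discretization error entirely. Consider the flow-matching path of any data law with a positive continuous density and finite second moment on $\mathbb R^d$, $d\ge2$. There is one marginal-preserving field, independent of the step size, whose Euler scheme has exactly the right law at every node of every grid, including the one-step grid. The result extends to convex and many nonconvex supports, to data on curved graphs, to dependent couplings, and to DDIM and EDM sampling. Earlier exactness results concerned affine fields on Gaussian or other fixed-shape families. We also identify the limits of exactness. It is impossible for disconnected compact supports. On a smooth Jordan domain in the plane, it holds for all positive densities if and only if the domain is convex. For nondegenerate bounded data, an exact field is nowhere locally Lipschitz, although smooth gauges make the error arbitrarily small on any finite family of grids.

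## 1 Introduction

A flow-matching model joins a noise variable $Z$ to a data variable $Y$ along $X_t=(1-t)Z+tY$. It generates samples by integrating $v_t(x)=\mathbb E[Y-Z\mid X_t=x]$, which transports the laws $p_t$ of $X_t$:
$$\partial_tp_t+\nabla\cdot(p_tv_t)=0.\tag{1}$$
Each Euler step costs one network function evaluation (NFE) and, in general, moves the law off this path. With independent endpoints, a single step sends every sample to $\mathbb EY$.

Equation (1) does not determine the field. Every $w=v+u$ with $\nabla\cdot(p_tu_t)=0$ solves it too. Obzherin and Khrulkov (2026a) proposed choosing the *gauge* $u$ to suit the solver. For a grid $\tau=\{0=t_0<\dots<t_N=1\}$ with steps $h_i$, their objective is
$$\mathcal B_\tau(w)=\sum_i\frac2{h_i^3}\,W_2^2\big((\mathrm{Id}+h_iw_{t_i})_\#p_{t_i},\,p_{t_{i+1}}\big).\tag{2}$$
They identified its small-step limit. For suitable isotropic Gaussian paths, they showed that a rotation cancels the leading error in even dimension, and that no linear gauge does so in odd dimension.

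This leaves open how much of the error a gauge can remove for general data, at large steps, and without knowledge of the grid. Our central result is that it can remove all of it. Under a mild condition on the data, there is a marginal-preserving field $w$ with
$$\big(\mathrm{Id}+(s-t)w_t\big)_\#p_t=p_s\qquad\text{for all }0\le t<s\le1.\tag{3}$$
In particular, $\mathcal B_\tau(w)=0$ for every $\tau$.

For fixed $t$, (3) imposes a continuum of Jacobian equations on a single vector field, so it is heavily overdetermined. We solve it by passing to joint laws of position and velocity, where the constraints are linear. We then remove the randomness of the velocity by convex integration.

**Contributions.**

1. **Exact gauges.** We prove (3) when the endpoint coupling has a positive continuous density and the data domain is *slice-connected* (Theorem 1). This covers every convex open set of dimension at least two, of either parity, and smooth graphs over such sets.
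2. **Solver consequences.** On any prescribed countable set of times, the field can be chosen so that all step counts and all explicit Runge–Kutta methods return the same exact sample from a given seed (Theorem 2). For arbitrary bounded data, smooth gauges achieve arbitrarily small error on finitely many grids at once (Theorem 3).
3. **Geometric obstructions.** Disconnected compact supports rule out exactness, even for measurable fields. For smooth simply connected domains, slice-connectedness is also necessary, up to the distinction between open and closed slices (Theorem 4).
4. **Regularity obstructions.** For nondegenerate bounded data, exact fields are nowhere locally Lipschitz. For bounded densities in odd dimension, they are almost nowhere differentiable (Theorem 5).

> **Representative selection for bounded data in dimension $d\ge2$.** On any finite family of grids, the infimum of the Euler error over smooth gauges is zero. Whether one field achieves zero on all grids depends on the geometry of the support. A Lipschitz field never does, unless the data law is a point mass.

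## 2 Related Work and Positioning

**Gauge freedom and solver error.** Horvat and Pfister (2024) studied the non-uniqueness of diffusion velocity fields. Obzherin and Khrulkov (2026a) introduced the optimization problem considered here. Their companion paper (2026b) characterizes the laws that one step can reach using affine fields on fixed-shape families. It also gives sufficient conditions for higher marginal order, without a general existence theorem. Hines (2026) constructs rotations that raise the order of Runge–Kutta methods for a contracting Gaussian, and step-dependent rotations that make them exact. Proposition 31 of the companion paper bounds the order attainable by a fixed field when the second moment of $p_t$ is not quadratic in time. That barrier does not apply to flow-matching or EDM paths, which are the paths treated here.

**Few-step generation.** Flow matching and rectified flow are due to Lipman et al. (2023) and Liu et al. (2023). Schedule optimization reduces the error of a given field (Sabour et al., 2024). Reflow aims at straight trajectories and changes the intermediate marginals; a second round need not be straight (Pham et al., 2026). Flow maps keep the marginals but give the target time to the network (Boffi et al., 2024; Geng et al., 2025). A DDIM step is also exact if the denoiser is replaced by a random draw from the posterior, a fact that underlies De Bortoli et al. (2025) and Zhou et al. (2025). That random sampler is the starting point of our construction. The field we obtain keeps the marginals, is deterministic, and does not see the step size.

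Tsimpos et al. (2026) study straight flows induced by processes with independent endpoints. They give Gaussian constructions and multimodal obstructions. Theorem 4(a) is similar in spirit, but concerns a fixed path and arbitrary measurable fields.

**Purification and convex integration.** Removing randomness while preserving finitely many constraints goes back to Dvoretzky, Wald and Wolfowitz (1951); Gutmann et al. (1991) treat finitely many marginals. We must preserve a continuum of marginals. To do so we use the ultrahyperbolic operator of John (1938) as a potential for localized plane waves. The use of such waves follows Tartar (1979). Their combination with a Baire argument follows Dacorogna and Marcellini (1997) and De Lellis and Székelyhidi (2009).

## 3 Exact Gauges and Equivalent Couplings

**Analytic setting.** The pair $(Z,Y)$ has a law $\pi_0$ on $\mathbb R^d\times\mathbb R^d$ with finite second moments. We write $p_t$ both for the law of $X_t$ and for its density. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and put $\gamma=\gamma_1$. When $\pi_0=\gamma\otimes\mu$, we call $p_t$ the *flow-matching path of $\mu$*. The gauge class is
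$$\mathcal U_{p_t}=\Big\{u\in L^2(p_t):\int u\cdot\nabla\varphi\,dp_t=0\ \text{ for all }\varphi\in C_c^\infty(\mathbb R^d)\Big\}.$$

**Definition 1 (Exact gauge).** A field $w_t\in L^2(p_t)$ is *exact at $t\in[0,1)$* if (3) holds for all $s\in(t,1]$. A Borel field $w$ on $[0,1)\times\mathbb R^d$ is an *exact gauge* if it is exact at every $t$.

Call a coupling $\pi$ *equivalent* to $\pi_0$ if $aZ+bY$ has the same law under both, for all real $a,b$. In dimension one, equivalent couplings coincide. In higher dimension they need not. For example, if $J^\top=-J$ and $J^2=-I$, then $(Z,JZ)$ with $Z\sim\gamma$ is equivalent to $\gamma\otimes\gamma$. This is the rotation mechanism of Obzherin and Khrulkov.

**Proposition 1 (Reduction to couplings).**

1. If $w_t$ is exact at $t$, then $w_t-v_t\in\mathcal U_{p_t}$.
2. The Euler iterates of an exact gauge, started from $p_0$, have law $p_{t_i}$ at every node of every grid.
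3. Suppose $Y=T(X_t)$ almost surely under a coupling equivalent to $\pi_0$. Then $w_t(x)=(T(x)-x)/(1-t)$ is exact at $t$.

*Proof.* For the first claim, differentiate $\int\varphi(x+(s-t)w_t(x))\,dp_t=\mathbb E\varphi(X_s)$ at $s=t$. The second follows from (3) by induction. The third follows from $X_s=X_t+(s-t)(Y-X_t)/(1-t)$. ∎

## 4 Existence of Exact Gauges

**Definition 2 (Slice-connected domain).** Let $k\ge2$. An open set $\Omega\subset\mathbb R^k$ is *slice-connected* if any two of its points are joined by a path in $\Omega\cap H$ for some affine hyperplane $H$.

Every convex open set is slice-connected. For $k\ge3$, so is every star-shaped open set. More generally, it suffices that any two points be joined in $\Omega$ by a polygonal path with at most $k-1$ segments.

**Assumption A.** There are $2\le k\le d$, a slice-connected $\Omega\subset\mathbb R^k$, and a smooth map $\Gamma(y)=(y,G(y))$ from $\Omega$ to $\mathbb R^d$ such that $Y=\Gamma(Y')$. The pair $(Z,Y')$ has a continuous, strictly positive density on $\mathbb R^d\times\Omega$.

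For $k=d$, the map $\Gamma$ is the identity. The basic example is the flow-matching path of a positive continuous density on $\mathbb R^d$ or on a cube. The assumption requires neither Gaussian noise nor independent endpoints.

**Theorem 1 (One field for all grids).** Under Assumption A there is an exact gauge $w$ with the following properties.

1. The curve $t\mapsto\sqrt{p_t}\,w_t$ is continuous from $[0,1)$ to $L^2(\mathbb R^d)$.
2. There are fluxes $j^n\in C_c^\infty([0,1)\times\mathbb R^d;\mathbb R^d)$ with $\nabla\cdot j^n_t=0$ such that $\|v_t+j^n_t/p_t-w_t\|_{L^2(p_t)}\to0$, locally uniformly in $t$.

The proof is in Appendix A. It rests on an exchange between two candidate destinations $c$ and $c'$. We raise the conditional probability of $c$ and lower that of $c'$ on thin slabs parallel to $c-c'$, and do the opposite on the slabs in between. The two groups of particles cross the slabs at the same speed, so their density changes cancel at every step size. A small correction makes the cancellation exact after localization. Repeated exchanges at increasing frequencies drive the conditional probabilities to zero or one.

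The restriction to linear interpolants is forced by (3).

**Corollary 1 (Which paths can be integrated exactly).** Let $d\ge2$. A curve of laws with finite second moments is a uniform $W_2$-limit of curves admitting exact gauges if and only if it is the linear interpolant of some coupling.

*Proof.* Exactness at $0$ gives $p_s=\mathrm{Law}(Z+sw_0(Z))$, which is a linear interpolant. Limits of linear interpolants are linear interpolants, by tightness of the couplings. Conversely, add independent $\mathcal N(0,\varepsilon^2I_{2d})$ noise to any coupling. Assumption A then holds with $\Omega=\mathbb R^d$, and each $p_t$ moves by at most $\varepsilon\sqrt d$. ∎

## 5 Solver Consequences

**DDIM and EDM.** Write $T_t(x)=x+(1-t)w_t(x)$. At a noise level $\alpha Y+\sigma Z$ with $\alpha\ge0$ and $\sigma>0$, use the denoiser
$$\hat y=T_t\big(x/(\alpha+\sigma)\big),\qquad t=\alpha/(\alpha+\sigma).$$
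The DDIM update $x\mapsto\alpha'\hat y+\sigma'(x-\alpha\hat y)/\sigma$ of Song et al. (2021) is then a rescaled Euler step of $w$. It therefore produces exactly the law of $\alpha'Y+\sigma'Z$. Taking $\alpha=\alpha'=1$ gives the Euler sampler of EDM (Karras et al., 2022).

**Agreement seed by seed.** In Theorem 1, different grids produce the same law but may produce different samples. On a countable set of times, such as the rationals, the samples can be made to agree.

**Theorem 2 (Straightness at prescribed times).** Suppose Assumption A holds, and let $D\subset[0,1)$ be countable with $0\in D$. There are a Borel map $T$ and an exact gauge $w$ such that $(Z,T(Z))$ is equivalent to $\pi_0$ and, for almost every $z$,
$$w_t\big((1-t)z+tT(z)\big)=T(z)-z\qquad\text{for all }t\in D.\tag{4}$$

Take any explicit Runge–Kutta method whose tableau satisfies $c_i=\sum_ja_{ij}$ and $\sum_ib_i=1$, and any grid whose evaluation times lie in $D$. By (4) and induction, every stage has slope $T(z)-z$. The output is thus the same exact sample $T(z)$. We do not claim (4) outside $D$, nor time continuity for this field.

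**Smooth fields.** If an arbitrarily small error is allowed, no condition on the shape of the support is needed.

**Theorem 3 (Smooth gauges for arbitrary bounded data).** Let $d\ge2$, and let $p_t$ be the flow-matching path of any compactly supported $\mu$. Let $D\subset[0,1)$ be finite and $\varepsilon>0$. There is $u\in C_c^\infty([0,1)\times\mathbb R^d;\mathbb R^d)$, with $\nabla\cdot(p_tu_t)=0$ for all $t$, such that the Euler output law $\hat p_1$ of $v+u$ satisfies
$$W_2(\hat p_1,\mu)\le\varepsilon$$
on every grid with nodes in $D\cup\{1\}$.

For example, one smooth marginal-preserving field is $\varepsilon$-accurate on all uniform grids from 1 to 1000 NFE. Theorems 2 and 3 are proved in Appendix B.

## 6 Geometric and Regularity Obstructions

In this section $p_t$ is the flow-matching path of $\mu$.

**Theorem 4 (Support obstructions).**

(a) If the support of $\mu$ is compact and disconnected, then no field is exact at any $t<1$.

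(b) Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded simply connected domain with smooth boundary. Suppose two points of $\Omega$ lie in different components of $\overline\Omega\cap H$ for every hyperplane $H$ containing both. Then there is a law $\mu$ on $\overline\Omega$, with a smooth strictly positive density, for which no field is exact at $t=0$.

Measurable maps can send a Gaussian to any law, so part (a) is not the familiar obstruction for continuous generators. It arises because the marginal path determines the conditional probability of each cluster.

**Corollary 2 (Planar classification).** Let $\Omega\subset\mathbb R^2$ be a smooth Jordan domain. Every positive continuous density on $\Omega$ admits an exact gauge if and only if $\Omega$ is convex.

*Proof.* Theorem 1 covers convex domains. A nonconvex $\Omega$ contains two points whose connecting segment leaves $\overline\Omega$, so Theorem 4(b) applies. ∎

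**Theorem 5 (Exact fields are rough).** Let $w_t$ be exact at some $t<1$.

(a) Suppose $\mu$ is compactly supported and is not a point mass. For every ball $B$ there is $\alpha<1$ such that $w_t$ has no $C^\alpha$ representative on $B$. In particular, $w_t$ is Lipschitz on no ball.

(b) Suppose $d$ is odd, and $\mu$ has a bounded density and all exponential moments. Then $w_t$ is approximately differentiable only on a null set. In particular, it has bounded variation on no ball.

The proofs are in Appendices C and D.

> **Parity restricts regularity.** For standard Gaussian data, even dimensions have a linear exact gauge, given by $Y=JZ$. In odd dimension $d\ge3$, exact gauges still exist by Theorem 1. By Theorem 5(b), each of them is almost nowhere differentiable.

## 7 Conclusion

For a broad class of data, the choice of velocity field alone makes Euler sampling exact on all grids, with the flow-matching marginals unchanged. The support of the data limits when this can happen. For nondegenerate bounded data, it cannot happen with a Lipschitz field.

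These are existence results. They do not provide a training procedure or a useful bound on the Lipschitz constants in Theorem 3. We do not know whether exact gauges can generally be continuous in space, or whether (4) can hold for almost every time. For $d\ge3$, the borderline between the open slices of Theorem 1 and the closed slices of Theorem 4(b) also remains open.

## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching. arXiv:2406.07507, 2024.
- B. Dacorogna, P. Marcellini. General existence theorems for Hamilton–Jacobi equations in the scalar and vectorial cases. *Acta Math.* 178, 1997.
- V. De Bortoli et al. Distributional diffusion models with scoring rules. *ICML*, 2025.
- C. De Lellis, L. Székelyhidi Jr. The Euler equations as a differential inclusion. *Ann. of Math.* 170, 2009.
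- A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1951.
- H. Federer. *Geometric Measure Theory.* Springer, 1969.
- Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. *NeurIPS*, 2025.
- S. Gutmann, J. Kemperman, J. Reeds, L. Shepp. Existence of probability measures with given marginals. *Ann. Probab.* 19, 1991.
- C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.
- C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
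- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- E. Obzherin, V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.
- E. Obzherin, V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.
- T. Pham, S. Roy, A. Rinaldo, P. Sarkar. Setting things straight: on the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090, 2026.
- A. Sabour, S. Fidler, K. Kreis. Align your steps: optimizing sampling schedules in diffusion models. *ICML*, 2024.
- J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- L. Tartar. Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium* IV, 1979.
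- P. Tsimpos, D. Sharp, Y. Marzouk. One-step generative flows from unpaired data: existence and obstructions. arXiv:2604.15439, 2026.
- L. Zhou, S. Ermon, J. Song. Inductive moment matching. *ICML*, 2025.

## Appendix A. Construction of Exact Gauges

We work with laws of $(x,y)\in\mathbb R^d\times\Omega$, and write $x'$ for the first $k$ coordinates of $x$. A function $g\in C_c^\infty(\mathbb R^d\times\Omega)$ is *invisible* if
$$\iint\varphi\big(ax+b\Gamma(y)\big)\,g(x,y)\,dx\,dy=0\qquad\text{for all }a,b\in\mathbb R,\ \varphi\in C^\infty(\mathbb R^d).$$
Adding an invisible function to a density preserves its mass and both marginals.

Let $\|\cdot\|_{BL}$ be the norm dual to the 1-Lipschitz functions bounded by 1. It gives a complete metric for weak convergence on $\mathcal P(\mathbb R^{d+k})$. We measure the randomness of $y$ given $x$ by
$$V(\nu)=\inf_S\int\min\{1,|y-S(x)|\}\,d\nu,$$
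where $S:\mathbb R^d\to\mathbb R^k$ ranges over Borel maps. By Lusin's theorem, continuous maps give the same infimum. Hence $V$ is upper semicontinuous. If $V(\nu)=0$, then $y$ is a limit in probability of functions of $x$, so it is almost surely a function of $x$.

### A.1 An invisible exchange

Call $c,c'\in\Omega$ *$r$-linked* if they are joined by a polygonal path that lies in a hyperplane and whose closed $r$-neighborhood lies in $\Omega$.

**Lemma A.1.** For every compact $K_0\subset\Omega$, there is $r_0>0$ such that any two points of $K_0$ are $r_0$-linked.

*Proof.* A path in a relatively open subset of a hyperplane can be made polygonal. So each pair $(c,c')$ is $r$-linked for some $r>0$. All sufficiently close pairs are then $r/2$-linked. Indeed, if $c\ne c'$, move the path by a similarity close to the identity. If $c=c'$, use a short segment, which lies in a hyperplane because $k\ge2$. Compactness of $K_0\times K_0$ finishes the proof. ∎

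Below, $I$ is a compact time interval, possibly a single point.

**Lemma A.2 (Exchange).** Let $c,c'$ be $r$-linked in a hyperplane with unit normal $\xi$, and let $K$ be the closed $r$-neighborhood of the path. Let $\beta\in C_c^\infty(B_r(0))$ and $A\in C_c^\infty(I\times\mathbb R^d)$. For every $\lambda>0$ there is a smooth $e$, supported in $\operatorname{supp}A\times K$, such that
$$A(t,x)\cos(\lambda\xi\cdot x')\,\big[\beta(y-c)-\beta(y-c')\big]+e(t,x,y)$$
is invisible for each $t$. Moreover $|e|\le C/\lambda$, with $C$ independent of $\lambda$.

*Proof.* By telescoping, it suffices to treat one segment $[c,c']$. Put $\eta=c'-c$, so that $\eta\cdot\xi=0$. Let $\partial_\xi,\partial_\eta$ denote directional derivatives in $y$, and define
$$D_\xi=\partial_\xi\Gamma(y)\cdot\nabla_x,\qquad D_\eta=\partial_\eta\Gamma(y)\cdot\nabla_x,\qquad\mathcal L=D_\xi\partial_\eta-D_\eta\partial_\xi.$$
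The formal adjoint of $\mathcal L$ is $\partial_\eta D_\xi-\partial_\xi D_\eta$. This equals $\mathcal L$, because $\partial_\eta\partial_\xi\Gamma=\partial_\xi\partial_\eta\Gamma$. Also,
$$\mathcal L\big[\varphi(ax+b\Gamma(y))\big]=ab\big(\nabla^2\varphi[\partial_\xi\Gamma,\partial_\eta\Gamma]-\nabla^2\varphi[\partial_\eta\Gamma,\partial_\xi\Gamma]\big)=0.$$
Hence $\mathcal L\psi$ is invisible for every $\psi\in C_c^\infty(\mathbb R^d\times\Omega)$.

Let $\bar\beta(y)=\int_0^1\beta(y-c-s\eta)\,ds$. It is supported in $K$ and satisfies $\partial_\eta\bar\beta=\beta(\cdot-c)-\beta(\cdot-c')$. Take $\psi=\lambda^{-1}A\sin(\lambda\xi\cdot x')\bar\beta$. The graph form of $\Gamma$ gives $D_\xi(\xi\cdot x')=1$ and $D_\eta(\xi\cdot x')=0$. Therefore
$$\mathcal L\psi=A\cos(\lambda\xi\cdot x')\,\partial_\eta\bar\beta+\lambda^{-1}\sin(\lambda\xi\cdot x')\big(\partial_\eta\bar\beta\,D_\xi A-\partial_\xi\bar\beta\,D_\eta A\big).$$
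The last term is the required $e$. ∎

### A.2 Removing the randomness

**Lemma A.3 (Purification).** Let $F$ be continuous and strictly positive on $I\times\mathbb R^d\times\Omega$, with each $F_t$ a probability density. For every $\varepsilon\in(0,1)$ there is $g\in C_c^\infty(I\times\mathbb R^d\times\Omega)$ such that, for all $t\in I$,
$$g_t\text{ is invisible},\qquad F_t+g_t>0,\qquad\|g_t\|_{BL}\le\varepsilon,\qquad V(F_t+g_t)\le7\varepsilon.$$

*Proof.* **Step 1: finitely many destinations and a positive reserve.** By Dini's theorem, there is $\chi\in C_c(\mathbb R^d\times\Omega)$ with $0\le\chi\le1$ and $\int\chi F_t\ge1-\varepsilon$ for all $t\in I$. Choose a closed ball $B$ and a compact $K_0\subset\Omega$ such that $\operatorname{supp}\chi$ lies in the interior of $B\times K_0$. Let $\tilde F\ge0$ be a smooth uniform approximation of $(1-\varepsilon)\chi F$, with compact support in the product of $I$ and that interior.

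Take $r\le\min\{\varepsilon,r_0\}$, with $r_0$ from Lemma A.1, and put $\ell=r/\sqrt k$. Choose $0\le\beta\in C_c^\infty(B_r(0))$ with $\ell^k\sum_{c\in\ell\mathbb Z^k}\beta(\cdot-c)=1$. This normalization gives $\int\beta=1$. Let $c_1,\dots,c_N$ be the lattice points in $K_0$, and set
$$\beta_i=\beta(\cdot-c_i),\qquad m_i(t,x)=\ell^k\tilde F(t,x,c_i),\qquad R=F-\sum_im_i\beta_i.$$

As $r\to0$, the sum $\sum_im_i\beta_i$ converges uniformly to $\tilde F$, and it is eventually supported in $I\times B\times K_0$. On this compact set, $F-(1-\varepsilon)\chi F\ge\varepsilon F$ has a positive lower bound. We can therefore fix $\tilde F$ and $r$ so that
$$R>0\ \text{ everywhere},\qquad\int R_t\le3\varepsilon\ \text{ for all }t.$$

For each pair $i<j$, fix a linking path from $c_i$ to $c_j$, with unit normal $\xi_{ij}$. Let $K\subset\Omega$ be a compact set containing the closed $r$-neighborhoods of these paths. Fix distinct positive integers $n_{ij}$ and a constant $C_0>\max\sum_im_i$.

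**Step 2: one round of exchanges.** For $i<j$, put $\theta_{ij}=-\theta_{ji}=\cos(\lambda n_{ij}\xi_{ij}\cdot x')$. Define
$$m_i^+=m_i+\frac1{C_0}\sum_{j\ne i}m_im_j\theta_{ij}.$$
These functions are smooth and supported in $I\times B$. They are nonnegative by the choice of $C_0$, and $\sum_im_i^+=\sum_im_i$ by antisymmetry. Furthermore,
$$\sum_i(m_i^+-m_i)\beta_i=\frac1{C_0}\sum_{i<j}m_im_j\theta_{ij}(\beta_i-\beta_j).$$
By Lemma A.2, this becomes invisible after we add an error of size $O(1/\lambda)$ supported in $I\times B\times K$. Integration by parts in $x$ shows that the resulting invisible function has $BL$ norm $O(1/\lambda)$, uniformly in $t$.

We track the overlap
$$Q(t)=\sum_{i\ne j}\int m_im_j\,dx=\int\Big(\sum_im_i\Big)^2dx-\sum_i\int m_i^2\,dx.$$
Expand $\sum_i\int(m_i^+)^2$. The vectors $n_{ij}\xi_{ij}$ have distinct nonzero lengths. Hence the linear terms and the products of different cosines integrate to $O(1/\lambda)$, while each squared cosine averages to $1/2$. Uniformly in $t$,
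$$Q^+=Q-\frac1{2C_0^2}\sum_{i\ne j}\int m_i^2m_j^2\,dx+O(1/\lambda)\le Q-\kappa Q^2+O(1/\lambda).\tag{5}$$
Here $\kappa=(2C_0^2N^2|B|)^{-1}$, by Cauchy–Schwarz. The constants in the $O(1/\lambda)$ terms depend on the current $m_i$, but $\kappa$ does not.

**Step 3: iteration.** Fix $\delta>0$ with
$$\delta\le\varepsilon,\qquad\kappa\delta\le2,\qquad2|B|\delta\le\varepsilon^2,\qquad\delta\le\tfrac12\min_{I\times B\times K}R.$$
Repeat Step 2 for $n>2\max_tQ(t)/(\kappa\delta^2)$ rounds. In each round, choose $\lambda$ so large that:

- the remainder in (5) is at most $\kappa\delta^2/2$;
- the added error is at most $\delta/n$ pointwise;
- the invisible perturbation has $BL$ norm at most $\delta/n$.

Fix $t$. If $Q(t)\ge\delta$, a round lowers it by at least $\kappa\delta^2/2$. If $Q(t)<\delta$, it is at most $2\delta$ after the round. So the final coefficients $m_i^*$ have overlap at most $2\delta$ for every $t$.

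Let $g$ be the sum of the $n$ invisible perturbations. Then $\|g_t\|_{BL}\le\varepsilon$ and
$$F+g=\sum_im_i^*\beta_i+R+e,\qquad|e|\le R/2.$$
In particular, $F+g>0$.

**Step 4: the remaining randomness.** Fix $t$, and let $S(x)=c_i$, where $i$ is the first index maximizing $m_i^*(t,x)$. Write $M=\sum_im_i^*$. Then
$$\big(M-\max_im_i^*\big)^2\le M\big(M-\max_im_i^*\big)\le M^2-\sum_i(m_i^*)^2.$$
By Cauchy–Schwarz, the total mass of the nonmaximal destinations is at most $(2|B|\delta)^{1/2}\le\varepsilon$. On the maximal destination we have $|y-S(x)|\le r\le\varepsilon$. Finally, $R+e$ has mass at most $9\varepsilon/2$. Adding these contributions gives $V(F_t+g_t)\le7\varepsilon$. ∎

### A.3 Proof of Theorem 1

Let $f$ be the density of $(Z,Y')$. For $t<1$, the pair $(X_t,Y')$ has density
$$F_t(x,y)=(1-t)^{-d}f\Big(\frac{x-t\Gamma(y)}{1-t},\,y\Big).$$
This is positive and jointly continuous. By Scheffé's lemma, $F_t$ and $p_t$ are continuous in $t$ with values in $L^1$.

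**The Baire space.** Let $\mathcal X_0$ consist of the curves $t\mapsto F_t+g_t$ such that $g\in C_c^\infty([0,1)\times\mathbb R^d\times\Omega)$, each $g_t$ is invisible, and $F+g>0$. Let $\mathcal X$ be its closure in $C([0,1);\mathcal P(\mathbb R^{d+k}))$ under the metric $\sup_t\|\cdot\|_{BL}$. This is a nonempty complete metric space.

For $\nu\in\mathcal X$, the $y$-marginal of $\nu_t$ is the law of $Y'$. Thus $\Gamma$ is defined and continuous $\nu_t$-almost everywhere. By the continuous mapping theorem, $ax+b\Gamma(y)$ has the same law under $\nu_t$ as under $F_t$.

Put $W_t=(\Gamma(y)-x)/(1-t)$. It follows that, under $\nu_t$, the pair $(x-tW_t,\Gamma(y))$ is equivalent to $\pi_0$. Its interpolant at time $t$ is $x$, and $W_t$ has the law of $Y-Z$.

**Existence.** For $n\ge2$, let
$$\mathcal O_n=\{\nu\in\mathcal X:\ V(\nu_t)<1/n\ \text{ for all }t\le1-1/n\}.$$
This set is open, since $\{V<1/n\}$ is open and $\{\nu_t:t\le1-1/n\}$ is compact.

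It is also dense. Given an element of $\mathcal X_0$, apply Lemma A.3 to it on $I=[0,1-1/(2n)]$ with $\varepsilon$ arbitrarily small. Multiply the resulting perturbation by a smooth time cutoff with values in $[0,1]$. Choose the cutoff equal to one on $[0,1-1/n]$ and zero near the right end of $I$. This preserves invisibility and positivity, and gives a nearby element of $\mathcal X_0\cap\mathcal O_n$.

By Baire's theorem, there is $\nu\in\bigcap_n\mathcal O_n$. Then $V(\nu_t)=0$ for every $t<1$, so $W_t=w_t(x)$ holds $\nu_t$-almost surely for some Borel $w_t$. Proposition 1 shows that $w_t$ is exact at $t$.

**Continuity and approximation.** Let $\nu^n\to\nu$ in $\mathcal X$ and $t_n\to t<1$. Put $w^n_s=\mathbb E_{\nu^n_s}[W_s\mid x]$. For a bounded continuous field $\phi$, Jensen's inequality gives
$$\|w^n_{t_n}-\phi\|^2_{L^2(p_{t_n})}\le\int|W_{t_n}-\phi(x)|^2\,d\nu^n_{t_n}\longrightarrow\|w_t-\phi\|^2_{L^2(p_t)}.$$
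The limit holds because the laws of $(x,W_{t_n})$ converge weakly and $W_{t_n}$ has a fixed square-integrable law. Also $\sqrt{p_{t_n}}\,\phi\to\sqrt{p_t}\,\phi$ in $L^2$. Letting $\phi$ approach $w_t$ in $L^2(p_t)$, we obtain
$$\sqrt{p_{t_n}}\,w^n_{t_n}\to\sqrt{p_t}\,w_t\quad\text{in }L^2(\mathbb R^d).\tag{6}$$

Taking $\nu^n=\nu$ in (6) proves the first property. It also gives a jointly Borel version of $w$ that is correct for every $t$: approximate the continuous curve by step functions of $t$ with summable uniform errors, and take the pointwise limit.

Now take $\nu^n=F+g^n\in\mathcal X_0$. Then $w_t^n=v_t+j_t^n/p_t$, where $j_t^n=\int W_tg_t^n\,dy$ is smooth and compactly supported. Differentiating $\iint\varphi(x+hW_t)g_t^n=0$ at $h=0$ shows that $\nabla\cdot j_t^n=0$. Since (6) holds along every convergent sequence of times, and the limit curve is continuous, the convergence is locally uniform. ∎

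## Appendix B. Proofs of the Solver Consequences

### B.1 Proof of Theorem 2

Let $\mathcal Y$ be the weak closure of the positive densities $f+g$ with $g$ invisible. As above, $(z,\Gamma(y))$ is equivalent to $\pi_0$ under every $\nu\in\mathcal Y$.

For $t<1$, the map $\Sigma_t(z,y)=((1-t)z+t\Gamma(y),y)$ is a diffeomorphism of $\mathbb R^d\times\Omega$. Pushforward by $\Sigma_t$ or its inverse preserves positivity, invisibility, and weak convergence of laws on this set. The set
$$\{\nu\in\mathcal Y:\ V((\Sigma_t)_\#\nu)<1/n\}$$
is therefore open. It is dense by Lemma A.3, applied with $I$ a single point.

Intersect these sets over $t\in D$ and $n\ge1$. Baire's theorem gives one equivalent coupling under which $Y=T_t(X_t)$ almost surely, for all $t\in D$. Put $T=T_0$. For $t\in D$, set $w_t(x)=(T_t(x)-x)/(1-t)$. For all other $t$, use the field of Theorem 1. The result is a Borel exact gauge satisfying (4). ∎

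### B.2 Proof of Theorem 3

**One node.** Fix $t<1$ and $\delta>0$. We first find a divergence-free $j\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $\tilde w=v_t+j/p_t$ satisfies
$$W_2\big((\mathrm{Id}+(s-t)\tilde w)_\#p_t,\,p_s\big)\le\delta\qquad\text{for all }s\in[t,1].\tag{7}$$

Choose laws $\mu^m\to\mu$ with positive continuous densities on a fixed ball of radius $\varrho$. Let $p^m,v^m$ be their flow-matching paths and fields. Theorem 1 gives smooth, compactly supported, divergence-free $j^m$ such that $w^m=v^m_t+j^m/p^m_t$ is within $1/m$ of an exact field in $L^2(p_t^m)$. Thus $w^m$ satisfies (7) for the path $p^m$, with error $1/m$.

In that construction, both $x+(1-t)w^m(x)$ and $x+(1-t)v^m_t(x)$ are conditional means of points in the ball. Hence
$$|j^m/p_t^m|\le\frac{2\varrho}{1-t},\qquad|w^m|+|v^m_t|\le C(1+|x|).$$
The Gaussian kernel gives $p_t^m\to p_t$ and $v_t^m\to v_t$ pointwise, with $p_t^m/p_t\le Ce^{C|x|}$. By dominated convergence,
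$$\|v_t+j^m/p_t-w^m\|_{L^2(p_t)}\to0,\qquad\int(1+|x|^2)\,|p_t^m-p_t|\,dx\to0.$$

Couple $p_t^m$ and $p_t$ maximally. The second limit and the linear growth of $w^m$ show that their images under $\mathrm{Id}+(s-t)w^m$ become $W_2$-close, uniformly in $s$. Finally, $W_2(p_s^m,p_s)\le W_2(\mu^m,\mu)\to0$. The triangle inequality gives (7) with $j=j^m$ for large $m$.

**All nodes.** Each such $\tilde w$ is globally Lipschitz. Indeed, $j/p_t$ is smooth and compactly supported, and $\nabla v_t$ is an affine function of the bounded matrix $\mathrm{Cov}(Y\mid X_t=x)$.

Write $D=\{s_1<\dots<s_n\}$. Choose fluxes $j_n,\dots,j_1$ in that order. At time $s_i$, use the tolerance
$$\delta_i=\frac{\varepsilon}{n\prod_{l>i}(1+L_l)},$$
where $L_l$ is the Lipschitz constant of the field already chosen at $s_l$. A later step from $s_l$ multiplies $W_2$ distances by at most $1+L_l$. Each node therefore contributes at most $\varepsilon/n$ to the terminal error.

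To finish, set $u_t=\sum_i\chi_i(t)j_i/p_t$. Here $\chi_i\in C_c^\infty([0,1))$ equals one at $s_i$ and zero at the other points of $D$. ∎

## Appendix C. Support Obstructions

Let $\pi_0=\gamma\otimes\mu$, where $\mu$ has all exponential moments. Suppose $w_t$ is exact at $t$. Put $T(x)=x+(1-t)w_t(x)$, so that $T_\#p_t=\mu$. Define the signed measure
$$g=\mathrm{Law}(X_t,T(X_t))-\mathrm{Law}(X_t,Y).$$

**Lemma C.1.** For all $\xi\in\mathbb R^d$ and $a,b\in\mathbb R$, we have $\int e^{i\xi\cdot(ax+by)}\,dg=0$.

*Proof.* Exactness gives the identity for $a,b\ge0$ with $a+b=1$. Rescaling $\xi$ extends it to all $a,b\ge0$. The integral is entire in $(a,b)$, because $p_t$ and $\mu$ have all exponential moments. ∎

For the rest of this appendix, $K=\operatorname{supp}\mu$ is compact.

**Lemma C.2 (Conserved quantities).** Let $O\supset K$ be open, $\xi\ne0$, and $\phi\in C^\infty(O)$. Suppose either that $\phi$ is locally constant, or that $O$ is simply connected and $\nabla\phi$ is everywhere parallel to $\xi$. Then
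$$\int e^{i\xi\cdot x}\phi(y)\,dg=0.$$

*Proof.* Differentiate Lemma C.1 $n$ times in $a$ at $(a,b)=(0,1)$. This gives $\int(\zeta\cdot x)^ne^{i\zeta\cdot y}\,dg=0$ for all $\zeta\in\mathbb R^d$. By Fourier inversion,
$$\int(x\cdot\nabla_y)^n\Phi(y)\,dg=0\tag{8}$$
for every $\Phi\in C_c^\infty(\mathbb R^d)$. Since $g$ is supported in $\mathbb R^d\times K$, a cutoff extends (8) to every $\Phi\in C^\infty(O)$.

We construct $\phi_n\in C^\infty(O)$ with $\phi_0=\phi$ and $\nabla\phi_{n+1}=\phi_n\xi$. In the first case, take $\phi_n(y)=\phi(y)(\xi\cdot y)^n/n!$. In the second case, argue by induction. If $\nabla\phi_n$ is parallel to $\xi$, then $\phi_n\xi$ is curl-free. It has a potential $\phi_{n+1}$ on $O$, whose gradient is again parallel to $\xi$.

Applying (8) to $\Phi=\phi_n$ yields $\int(\xi\cdot x)^n\phi(y)\,dg=0$ for every $n$. Summing the exponential series proves the lemma. ∎

### C.1 Proof of Theorem 4(a)

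Write $K=K_1\sqcup K_2$ with both parts compact and nonempty. Both have positive $\mu$-mass. Apply Lemma C.2 to a locally constant function equal to one near $K_1$ and zero near $K_2$. By uniqueness of the Fourier transform in $x$,
$$\mathbf 1\{T(x)\in K_1\}=\mathbb P(Y\in K_1\mid X_t=x)\qquad\text{for almost every }x.$$
The Gaussian kernel is strictly positive, so the right side lies strictly between zero and one. This is a contradiction. ∎

### C.2 Proof of Theorem 4(b)

Let $K=\overline\Omega$, and let $y_1,y_2$ be the two points in the hypothesis.

**Separating functions.** Fix a unit vector $\xi_0$, and let $H=\{y:\xi_0\cdot(y-y_1)=0\}$. The points $y_1,y_2$ lie in different components of the compact set $(K\cap H)\cup\{y_2\}$. This set therefore splits into two disjoint compact sets, one containing each point. Choose bounded open neighborhoods $N_1\ni y_1$ and $N_2\ni y_2$ of these two sets, with disjoint closures. Let $\omega\in C_c^\infty(\mathbb R^d)$ equal one on $N_1$ and zero on $N_2$.

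For small $\delta>0$, the $\delta$-neighborhood $O$ of $K$ is simply connected, since $\partial\Omega$ is smooth. By compactness, we may also assume that
$$\{y\in O:|\xi\cdot(y-y_1)|<\delta\}\subset N_1\cup N_2\qquad\text{whenever }|\xi-\xi_0|<\delta.$$
Take $\zeta\in C_c^\infty(-\delta,\delta)$ equal to one near zero. For these $\xi$, put
$$\phi_\xi(y)=\omega(y)\,\zeta\big(\xi\cdot(y-y_1)\big).$$
Then $\nabla\phi_\xi$ is parallel to $\xi$ on $O$. Moreover, $\phi_\xi=1$ near $y_1$ and $\phi_\xi=0$ near $y_2$.

Cover the unit sphere by finitely many such neighborhoods, and extend the family by $\phi_\xi=\phi_{\xi/|\xi|}$. We obtain fixed disjoint balls $B_1,B_2\subset\Omega$ such that every $\phi_\xi$ equals one on $B_1$ and zero on $B_2$. The functions have a common compact support, and their derivatives of each order are bounded uniformly in $\xi$. Their Fourier series on a large box therefore satisfy
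$$\phi_\xi=\sum_lc_l(\xi)e_l,\qquad|e_l|=1,\qquad C_1:=\sum_l\sup_\xi|c_l(\xi)|<\infty.$$
None of these objects depends on $\mu$.

**The density.** Put $E=K\setminus(B_1\cup B_2)$. Choose a smooth positive density on $K$ with $\mu(B_1)=1/2$ and $\mu(E)\le\varepsilon$. Suppose some field is exact at $t=0$. For bounded $\psi$, define
$$G_\psi(x)=\gamma(x)\Big(\psi(T(x))-\int\psi\,d\mu\Big).$$
Its Fourier transform is $\widehat G_\psi(\xi)=\int e^{i\xi\cdot x}\psi(y)\,dg$. Since $T_\#\gamma=\mu$, we have $\|G_\psi\|_2^2\le\|\gamma\|_\infty\int|\psi|^2d\mu$.

On $K$ we have $\phi_\xi=\mathbf 1_{B_1}+\sum_lc_l(\xi)e_l\mathbf 1_E$. Lemma C.2 gives
$$\widehat G_{\mathbf 1_{B_1}}(\xi)=-\sum_lc_l(\xi)\,\widehat G_{e_l\mathbf 1_E}(\xi)\qquad(\xi\ne0).$$
Now $|G_{\mathbf 1_{B_1}}|=\gamma/2$ pointwise. Plancherel's theorem and the triangle inequality yield
$$\tfrac12\|\gamma\|_2\le C_1\big(\|\gamma\|_\infty\varepsilon\big)^{1/2}.$$
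This fails for sufficiently small $\varepsilon$. ∎

## Appendix D. Regularity Obstructions

We keep the notation of Appendix C. The maps $T$ and $w_t$ have the same local regularity.

### D.1 Proof of Theorem 5(a)

Let $|y|\le\varrho$ on $\operatorname{supp}\mu$, so that we may assume $|T|\le\varrho$. By Lemma C.1, for every real $h$ the map $\mathrm{Id}+hT$ sends $p_t$ to the density
$$q_h(x)=\int\gamma_{1-t}\big(x-(t+h)y\big)\,\mu(dy).$$
For each $x$, the function
$$E_x(h):=q_h(x+hT(x))=\int\gamma_{1-t}\big(x-ty+h(T(x)-y)\big)\,\mu(dy)\tag{9}$$
extends to an entire function of $h$, with $E_x(0)=p_t(x)$.

Suppose $T\in C^\alpha(B)$ for every $\alpha<1$. We show that $p_t(x)/E_x(h)$ is a polynomial in $h$ for each $x\in B$. Fix $\varphi\in C_c^\infty(B)$ and put
$$A(h)=\int\varphi(x)\,\frac{p_t(x)}{E_x(h)}\,dx.$$
This function is analytic near $h=0$.

Fix $\alpha<1$. Extend $T|_B$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\overline B$, and mollify at scale $\ell$. The resulting map satisfies
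$$|T_\ell|\le\varrho,\qquad|\nabla T_\ell|\le C\ell^{\alpha-1},\qquad|T_\ell-T|\le C\ell^\alpha\ \text{ on }B.$$
For $0\le h\le h_0:=\ell^{1-\alpha}/(2C)$, the map $\Psi_h=\mathrm{Id}+hT_\ell$ is a diffeomorphism with 2-Lipschitz inverse. A change of variables, followed by the identity $(\mathrm{Id}+hT)_\#p_t=q_h$, gives
$$\int\varphi\det(I+h\nabla T_\ell)\,dx=\int\varphi\circ\Psi_h^{-1}\,dx=\int\varphi\big(\Psi_h^{-1}(x+hT(x))\big)\frac{p_t(x)}{E_x(h)}\,dx.$$

The left side is a polynomial in $h$ of degree at most $d$. On the right, only points within $2\varrho h$ of $\operatorname{supp}\varphi$ contribute, and these lie in $B$ when $\ell$ is small. At such points,
$$|\Psi_h^{-1}(x+hT(x))-x|\le2h\,|T(x)-T_\ell(x)|\le\ell.$$
Thus, on $[0,h_0]$, the function $A$ is within $O(\ell)=O(h_0^{1/(1-\alpha)})$ of a polynomial of degree at most $d$. Its $(d+1)$-st forward difference at zero, with step $h_0/(d+1)$, obeys the same bound.

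Suppose $A$ has a nonzero Taylor coefficient of order greater than $d$, and let $n$ be the least such order. As $h_0\to0$, that difference is asymptotic to a nonzero multiple of $h_0^n$. This is impossible once $1/(1-\alpha)>n$. Hence $A$ is a polynomial of degree at most $d$.

The Taylor coefficients of $p_t(x)/E_x(h)$ are continuous in $x\in B$, and $\varphi$ was arbitrary. So for each $x\in B$ there is a polynomial $P_x$ with $P_xE_x=p_t(x)$ near $h=0$, and hence on all of $\mathbb C$. Then $P_x$ has no complex root. Both $P_x$ and $E_x$ are therefore constant. Letting $h\to+\infty$ in (9) gives
$$\int\gamma_{1-t}(x-ty)\,\mu(dy)=\gamma_{1-t}\big(x-tT(x)\big)\,\mu(\{T(x)\}).$$
This forces $\mu=\delta_{T(x)}$, a contradiction. ∎

### D.2 Proof of Theorem 5(b)

For $\theta\in\mathbb R$, define
$$S_\theta(x)=\cos\theta\,\frac{x-tT(x)}{1-t}+\sin\theta\,T(x).$$
By Lemma C.1, $S_\theta$ sends $p_t$ to the law of $\cos\theta\,Z+\sin\theta\,Y$. The summands are independent, and one coefficient has modulus at least $2^{-1/2}$. These laws therefore have densities bounded by a constant $C$ independent of $\theta$.

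Let $A$ be the set where $T$ is approximately differentiable. It is a countable union of measurable sets on each of which $T$ is Lipschitz (Federer, 1969, Theorem 3.1.8). For a compact subset $E$ of one of these sets, the area formula gives
$$\int_Ep_t\,dx\le C\,|S_\theta(E)|\le C\int_E|\det\nabla S_\theta|\,dx.$$
Hence, for almost every $x\in A$,
$$|\det\nabla S_\theta(x)|\ge p_t(x)/C>0$$
for all rational $\theta$, and by continuity for all $\theta$.

However, $S_\pi=-S_0$ and $d$ is odd. The determinant thus changes sign between $\theta=0$ and $\theta=\pi$, and must vanish in between. So $A$ is a null set. The last assertion follows because functions of bounded variation are approximately differentiable almost everywhere (Ambrosio et al., 2000, Theorem 3.83). ∎
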